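# Imitation from Observation Under Policy and Value Realizability: Gaps and the Length of Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning from observation, where a learner watches an expert's states, sees neither actions nor rewards, and interacts with an unknown environment. Existing model-free guarantees for general function classes require closure under Bellman backups, and it has been open whether realizability of the expert's policy and value function suffices. We show that it does not: with $A$ actions and horizon $H$, $\Omega(A^{H-1})$ episodes can be necessary. We then show that realizability does suffice, in every MDP, if the expert has an action gap $\Delta$ or is entropy-regularized, provided that the demonstrations are whole trajectories. If the demonstrations are cut into clips of $L$ transitions and $\Delta\le(8HA)^{-2}$, the logarithm of the minimax sample complexity is
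$$\Theta\Big(\min\Big\{H\log A,\ \sqrt{H\log A\,\log(1/\Delta)},\ \tfrac HL\log(1/\Delta)\Big\}\Big).$$
In particular, learning from state pairs is superpolynomially harder than learning from trajectories. Our algorithms build on the gap mechanism that Chen and Jiang (2022) found in offline reinforcement learning.

## 1 Introduction and Related Works

In imitation learning from observation (ILfO), the learner must match an expert's performance after seeing only the states that the expert visited. This models learning from video. Since there are no action labels, the learner has to discover by interaction which actions reproduce what it saw.

The theory of ILfO with general function approximation began with the FAIL algorithm of Sun et al. (2019). FAIL assumes a policy class that contains the expert and a discriminator class that contains the expert's value function. Its bound has a further term, the *inherent Bellman error*, which does not shrink with more data. This term vanishes when the discriminators are closed under the expert's Bellman operator. Closure is a condition on every discriminator, so enlarging the class can destroy it.

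Other guarantees keep this condition or replace it with a different one. Sun et al. avoid it when the expert can be queried during training. Arora et al. (2020) and Song et al. (2024) use closure conditions. Kidambi et al. (2021) assume a realizable transition model with bounded information gain. Moulin et al. (2025) list state-only imitation as open even when all policies have linear value functions. When actions are observed, realizability alone is enough, either of the policy (Foster et al., 2024) or, with an interactive expert, of its $Q$-function (Viano et al., 2026). To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for ILfO under the realizability assumption of Sun et al. alone.

Our starting point is an idea from offline reinforcement learning. Chen and Jiang (2022) showed that if the *learned* value function has an action gap, then average Bellman errors along the optimal policy control the probability of disagreeing with that policy. Importance weights then need to be correct only for the optimal policy. They assume a weight class, and they observe actions and rewards. We have none of these. We show that exact weights can be built from the policy class and the expert's state *history*, and that a gap can be certified from next states alone. The dependence on history turns out to be necessary.

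The results are summarized below. The second row is for $A^{-H}\le\Delta\le(8HA)^{-2}$.

| Expert | Demonstrations | Sample complexity |
|---|---|---|
| optimal, no gap | any length | $A^{\Theta(H)}$ |
| optimal, gap $\Delta$ | single states or pairs | $\exp\Theta\big(\sqrt{H\log A\log(1/\Delta)}\big)$ |
| optimal, gap $\Delta$ | trajectories | polynomial |
| entropy-regularized | trajectories | polynomial |

**Paper Organization** Section 2 gives the setting and Section 3 the main algorithm. Section 4 states the upper and lower bounds. Section 5 relaxes the assumptions, Section 6 treats entropy-regularized experts, and Section 7 compares our results with FAIL. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes (MDPs)** The state space is layered, $\mathcal X=\mathcal X_0\cup\dots\cup\mathcal X_H$, and is finite but arbitrarily large. The actions are $\{0,\dots,A-1\}$ with $A\ge2$. The initial distribution and the transition kernel $P$ are unknown. As in Sun et al. (2019), there is an unknown terminal reward $R:\mathcal X_H\to[0,1]$, and $v^\pi=\mathbb E_\pi[R(x_H)]$.

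We write $(PV)(x,a)=\mathbb E[V(x')\mid x,a]$. The optimal values are $V^*$, $Q^*=PV^*$ and $v^*$. Except in Section 6, the expert $\pi^*$ is a deterministic optimal policy. The law of $x_h$ under $\pi$ is $d_h^\pi$, and $d^*_h=d_h^{\pi^*}$. The expert *visits* $x\in\mathcal X_h$ if $d_h^*(x)>0$.

**Imitation from Observation** Fix a clip length $L\in\{0,\dots,H\}$. For each start time $s$, the learner receives an independent dataset $\mathcal D_s$ of $n$ i.i.d. clips $(x_s,\dots,x_{\min\{s+L,H\}})$ of expert states. Three cases are of particular interest:

- $L=0$ gives the state marginals used by FAIL.
- $L=1$ gives state pairs, as used by Torabi et al. (2018).
- $L=H$ gives whole trajectories.

The learner may also run episodes from the initial distribution, in which it observes states only. It cannot query the expert or reset to other states.

**Function Approximation** The learner has a finite class $\Pi$ of policies, deterministic except in Section 6, and a finite class $\mathcal F$ of functions $\mathcal X\to[0,1]$. Throughout, $\varepsilon,\delta\in(0,1)$ and
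$$\iota=\log(6H|\Pi|^3|\mathcal F|/\delta).$$

## 3 Algorithm

Our main algorithm is FDC (First-Disagreement Certification). It splits the horizon into blocks that fit inside a clip. With whole trajectories there is a single block.

> **Algorithm 1: FDC**
>
> **Input:** gap parameter $\Delta\in(0,1]$, classes $\Pi,\mathcal F$, clips of length $L\ge1$.
>
> Split the steps $0,\dots,H-1$ into $\lceil H/L\rceil$ consecutive blocks of length at most $L$. For each block $[s,s')$ in order, with $\ell=s'-s$:
>
> 1. Choose any $\mu_0\in\Pi$.
> 2. For $t=1,\dots,\ell$:
>    - Collect $\ell An$ episodes. In each, draw $u$ uniformly from $[s,s')$, follow $\hat\pi$ before step $s$, follow $\mu_{t-1}$ on $[s,u)$, and act uniformly at step $u$.
>    - Choose $(\mu_t,V_t)\in\arg\min_{\pi\in\Pi,V\in\mathcal F}\max_{\pi'\in\Pi}\hat{\mathcal L}(\pi,V,\pi')$.
> 3. Set $\hat\pi=\mu_\ell$ on the block.
>
> **Output:** $\hat\pi$.

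With $\mu=\mu_{t-1}$, the weights and the loss in round $t$ are
$$w_h=\mathbf 1\big\{\pi(x_i)=\pi'(x_i)=\mu(x_i)\ \text{for all } i\in[s,h),\ \text{and}\ \pi(x_h)\ne\pi'(x_h)\big\},$$
$$\hat{\mathcal L}(\pi,V,\pi')=\hat{\mathbb E}_{\rm on}\big[\ell A\,w_u\mathbf 1\{a_u=\pi'(x_u)\}V(x_{u+1})\big]-\hat{\mathbb E}_{\mathcal D_s}\Big[\sum_{h=s}^{s'-1}w_h\Big(V(x_{h+1})-\frac\Delta2\Big)\Big].$$
Here $\hat{\mathbb E}_{\rm on}$ averages over the episodes of the current round. Note that $\sum_hw_h\le1$.

**Weights That Are Exact for the Expert** The weight $w_h$ depends only on states, so it can be evaluated on expert clips. Suppose that $\pi$ or $\pi'$ is the expert. Then $w_h$ keeps only histories along which $\mu$ acts like the expert. Given $x_s$, each such history is equally likely in the two datasets. For other pairs the weights may be meaningless, and the analysis never uses them.

**Gap Certification** The gap of a state is defined as follows.

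**Definition 1 (Gap).** For a nonterminal state $x$, $\mathrm{gap}(x)=V^*(x)-\max_{a\ne\pi^*(x)}Q^*(x,a)$.

A pair $(\pi,V)$ with small loss certifies that whenever a challenger $\pi'$ first departs from $\pi$, it falls short of the expert's observed next state by $\Delta/2$ on average, as measured by $V$. If the challenger is the expert itself, no function $V$ can show such a shortfall. The expert must therefore rarely depart from $\pi$. As in Chen and Jiang (2022), the argument uses the gap of the learned hypothesis. The true gap only ensures that some hypothesis has small loss.

## 4 Main Guarantees

We first give a weak guarantee that uses single states, then the lower bound, and then the guarantee for FDC. Section 4.4 shows that these bounds match.

**Assumption 1 (Realizability).** $\pi^*\in\Pi$ and $V^*\in\mathcal F$.

**Assumption 2 (Gap).** For a known $\Delta\in[0,1]$, $\mathrm{gap}(x)\ge\Delta$ at every nonterminal state that the expert visits.

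Assumption 2 is vacuous when $\Delta=0$.

### 4.1 Learning from Single States

Consider a multi-step version of FAIL. Fix $J\in\{1,\dots,H\}$ and split the steps into $J$ blocks of length at most $k=\lceil H/J\rceil$. For each block $[s,s')$ in order, collect $A^kn$ episodes that follow $\hat\pi$ before $s$ and then act uniformly. On the block, let $\hat\pi$ minimize over $\pi\in\Pi$ the quantity
$$\max_{V\in\mathcal F}\Big\{\hat{\mathbb E}_{\mathcal D_{s'}}[V(x_{s'})]-\hat{\mathbb E}_{\rm on}\big[A^{s'-s}\mathbf 1\{a_h=\pi(x_h)\ \forall h\in[s,s')\}V(x_{s'})\big]\Big\}.\tag{1}$$

**Theorem 1 (Sample complexity with single states).** *Suppose Assumptions 1 and 2 hold and, with the convention $0^0=1$,*
$$n\ge\frac{144J^2\iota}{\varepsilon^2\Delta^{2(J-1)}}.$$
*Then this procedure uses $JA^{\lceil H/J\rceil}n$ episodes, and with probability at least $1-\delta$ it satisfies $v^{\hat\pi}\ge v^*-\varepsilon$.*

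Long blocks are expensive to explore, while each additional block multiplies the error by $1/\Delta$. The next result shows that no algorithm escapes this trade-off with short clips.

### 4.2 An Information-Theoretic Lower Bound

**Theorem 2 (Lower bound).** *Let $0<\Delta\le1/(8HA)$, and let $J,k,L\ge1$ satisfy $Jk+(J-1)L\le H-1$. Consider any learner that uses any finite $n$ and at most $N$ episodes, where*
$$N+1\le\frac1{16}\min\Big\{(8HA\Delta)^{-J},\ \frac{A^k}{J}\Big\}.$$
*There is an instance satisfying Assumptions 1 and 2, with $|\Pi|,|\mathcal F|\le A^H$, on which $\mathbb E[v^*-v^{\hat\pi}]>1/20$.*

Taking $J=1$, $k=H-1$, $L=H$ and $\Delta=1/(8HA^H)$ shows that the inherent Bellman error cannot simply be removed from the guarantee of Sun et al. (2019), whatever the algorithm.

**Corollary 1 (Realizability alone is insufficient).** *Let $H\ge2$. Under Assumption 1 with $|\Pi|,|\mathcal F|\le A^H$, expected suboptimality $1/20$ requires more than $A^{H-1}/16-1$ episodes in the worst case, however many whole trajectories are given.*

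**Proof sketch of Theorem 2** The MDP is a sequence of $J$ combination locks of length $k$. Playing an action in a lock occasionally triggers an exit that displays that action, so the expert's exits would ordinarily reveal the password.

However, trajectories that opened the previous lock carry a hidden mark. They trigger extra exits at exactly the rate that makes all displays equally frequent. The extra exits do not change the value, so $V^*$ does not depend on the mark and remains realizable. A clip is too short to show which trajectories opened the previous lock.

A marked fraction of order $kA\Delta$ suffices to hide a password. The marked population therefore grows geometrically from a tiny initial mass. After the last lock, all remaining expert trajectories are marked, and they hide a final bit that is worth constant reward.

### 4.3 Learning from Clips and Trajectories

**Theorem 3 (Sample complexity of FDC).** *Suppose Assumptions 1 and 2 hold with $\Delta>0$, that $L\ge1$, and that*
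$$n\ge\frac{36\iota}{\varepsilon\Delta}\Big(\frac{17L}{\Delta}\Big)^{\lceil H/L\rceil}.$$
*Then Algorithm 1 uses at most $HLAn$ episodes, and with probability at least $1-\delta$ it satisfies $v^{\hat\pi}\ge v^*-\varepsilon$. In particular, for $L=H$ it suffices to have*
$$n\ge\frac{612H\iota}{\varepsilon\Delta^2}\ \text{ expert trajectories and }\ H^2An\ \text{ episodes.}$$

**Proof sketch of Theorem 3** Take $L=H$, and let $T_t$ be the first step at which $\mu_t$ errs along an expert trajectory. For $\pi=\mu_t$ and $\pi'=\pi^*$, the sum $\sum_hw_h$ indicates that $\mu_t$ errs no later than $\mu_{t-1}$. Gap certification bounds the probability of this event by $O(\iota/(\Delta^2n))$. Outside these events, the first error moves forward in every round, so none remains after $H$ rounds. The errors of different rounds add instead of multiplying.

### 4.4 The Sample Complexity of ILfO

Let $N^*$ be the least $N$ for which some learner, with $n\le N$ and at most $N$ episodes, has expected suboptimality at most $1/20$ on every instance that satisfies Assumptions 1 and 2 with $|\Pi|,|\mathcal F|\le A^H$.

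**Theorem 4 (Characterization).** *Let $H\ge4$, $0\le L\le H$ and $0\le\Delta\le(8HA)^{-2}$. With $1/0=\infty$, define*
$$\Lambda=\min\Big\{H\log A,\ \sqrt{H\log A\,\log(1/\Delta)},\ \tfrac HL\log(1/\Delta)\Big\}.$$
*Then, for a universal constant $C$,*
$$\tfrac1{16}e^{\Lambda/16}-1\le N^*\le Ce^{8\Lambda}.$$

For example, let $A=2$ and $\Delta=H^{-3}$ with $H$ large. Single states and pairs both require $\exp\Theta(\sqrt{H\log H})$ samples. The sample complexity is polynomial if and only if $L=\Omega(H)$.

## 5 Robustness to Misspecification

FDC needs neither a uniform gap nor an accurate value function. Treat $\Delta\in(0,1]$ as a parameter chosen by the user, and define
$$\varepsilon_{\rm gap}=\Pr\nolimits_{\pi^*}[\mathrm{gap}(x_h)<\Delta\text{ for some }h<H].$$

**Theorem 5 (Robust version of Theorem 3).** *Suppose that some policy in $\Pi$ agrees with $\pi^*$ on all states that the expert visits, and that some $V^\circ\in\mathcal F$ has $\|V^\circ-V^*\|_\infty\le\Delta/8$. With probability at least $1-\delta$, Algorithm 1 with $L=H$ satisfies*
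$$v^{\hat\pi}\ge v^*-4H\varepsilon_{\rm gap}-\frac{576H\iota}{\Delta^2n}.$$

The approximation error of $\mathcal F$ does not appear in the bound. Infinite value classes therefore only need to be covered at scale $\Delta/8$.

**Linear Value Functions** Suppose Assumption 2 holds and $Q^*$ is linear at each step, with known $d$-dimensional features and bounded norms. Take a cover of these functions at scale $\Delta/8$. Let $\Pi$ contain their greedy policies, and let $\mathcal F$ contain their maxima over actions, clipped to $[0,1]$, on the nonterminal layers. If the terminal reward is also linear, cover it in the same way. Theorem 5 then applies with $\varepsilon_{\rm gap}=0$, and $\tilde O(dH^2/(\varepsilon\Delta^2))$ trajectories suffice. Nothing is assumed about the values of other policies.

## 6 Handling Entropy-Regularized Experts Without a Gap

A standard model of a noisy expert is the entropy-regularized optimal policy (Ziebart et al., 2010). For a known $\beta>0$, let $V_\beta=R$ on $\mathcal X_H$, and elsewhere let
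$$V_\beta(x)=\beta\log\Big(\frac1A\sum_ae^{(PV_\beta)(x,a)/\beta}\Big),\qquad \pi_\beta(a\mid x)=\frac1Ae^{((PV_\beta)(x,a)-V_\beta(x))/\beta}.\tag{2}$$
In offline reinforcement learning, regularization can replace the gap (Uehara et al., 2023; Liu et al., 2026). In ILfO there is a further obstacle: importance weights for stochastic policies depend on actions, which the demonstrations omit. We handle this with a stopping time that depends only on states.

Write $c_\pi(x,a)=\beta\log(A\pi(a\mid x))$. First discard all $\pi\in\Pi$ with $\|c_\pi\|_\infty>1$. This retains $\pi_\beta$, because $V_\beta\in[0,1]$. Let $\gamma=1/(HA)$ and $|\pi-\mu|(x)=\max_a|\pi(a\mid x)-\mu(a\mid x)|$.

Given $\mu,\pi,\pi'\in\Pi$, let $\tau$ be the first step $h$ at which $|\pi-\mu|(x_h)>\gamma$ or $|\pi'-\mu|(x_h)>\gamma$. Set $\tau=H-1$ if there is no such step. For $f=(\pi,V)$ and $f'=(\pi',V')$, put $U_V=V(x_0)-V(x_{\tau+1})$ and
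$$B(f,\pi')=\mathbb E_{\pi'}\Big[U_V+\sum_{h\le\tau}c_\pi(x_h,a_h)\Big],\qquad S(f,f')=\mathbb E_{\pi_\beta}[U_V-U_{V'}].$$

> **Algorithm 2: FDC for entropy-regularized experts**
>
> **Input:** threshold $\alpha$, classes $\Pi,\mathcal F$, and $n$ trajectories of $\pi_\beta$.
>
> Choose any $\mu_0\in\Pi$. For $t=1,\dots,H$, with $\mu=\mu_{t-1}$:
>
> 1. Run $\tilde\mu=(\mu+\gamma)/(1+1/H)$ for $9H^4A^2n$ episodes. Form $\hat B$ using the weights $\prod_{h\le\tau}\pi'(a_h\mid x_h)/\tilde\mu(a_h\mid x_h)$. Form $\hat S$ from the demonstrations.
> 2. Let $\mathcal K=\{f\in\Pi\times\mathcal F:\max_{\pi'\in\Pi}|\hat B(f,\pi')|\le\alpha\}$.
> 3. Choose $(\mu_t,V_t)\in\arg\min_{f\in\mathcal K}\max_{f'\in\mathcal K}\hat S(f,f')$.
>
> **Output:** $\hat\pi=\mu_H$.

Steps 2 and 3 are a pairwise form of Chen and Jiang's pessimism under average Bellman error constraints.

**Theorem 6 (Sample complexity without a gap).** *Suppose $\pi_\beta\in\Pi$ and $V_\beta\in\mathcal F$. Let*
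$$\alpha=\beta\min\Big\{\frac{\varepsilon^2}{12},\frac{\varepsilon}{24H^3A^2}\Big\},\qquad n\ge\frac{8\log(4H|\Pi|^3|\mathcal F|^2/\delta)}{\alpha^2}.$$
*With probability at least $1-\delta$, Algorithm 2 satisfies $v^{\hat\pi}\ge v^{\pi_\beta}-\varepsilon$.*

The policy $\pi_\beta$ is within $\beta H\log A$ of optimal. Comparing with Corollary 1, a slightly noisy expert can be exponentially easier to learn from than an exactly optimal one.

## 7 Discussion and Conclusion

The closest prior work is Sun et al. (2019). Our results improve on it in three respects.

1. We need no closure condition, transition model or interactive expert, and Corollary 1 shows that some condition beyond realizability is necessary.
2. With a gap, the dependence on accuracy is $1/\varepsilon$, whereas FAIL's is $1/\varepsilon^2$.
3. We determine how much temporal context is needed. No method that uses only the expert's state or state-pair marginals can match Theorem 3.

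FAIL also has advantages over our methods.

1. It allows an arbitrary expert, while our upper bounds need an optimal or entropy-regularized one.
2. It is oracle-efficient. Our guarantees are statistical, and we do not know how to solve our min-max problems efficiently.

Theorem 4 is tight only up to the constant in the exponent, and it does not cover gaps above $(8HA)^{-2}$. The lower bound also relies on rewards being unobserved, as they are in ILfO. Whether clip length matters in the same way when the learner sees its own rewards remains open.

## Appendix A. Proof of the Upper Bounds

### A.1 Helper Lemmas

**Lemma 1 (Concentration).** *Let $\bar Y$ be the average of $m$ i.i.d. variables in $[0,b]$ with mean $y$. With probability at least $1-2e^{-\iota}$, for all $r\in(0,1]$,*
$$|\bar Y-y|\le\sqrt{\frac{2by\iota}m}+\frac{2b\iota}{3m}\le ry+\frac{2b\iota}{rm}.$$

*Proof.* Apply Bernstein's inequality with variance at most $by$, and then the AM-GM inequality. ∎

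For a deterministic policy $\pi$, let
$$\mathrm{err}_s(\pi)=\Pr\nolimits_{\pi^*}[\pi(x_h)\ne\pi^*(x_h)\text{ for some }h<s].$$
Part (a) below is the coupling behind the reduction of Ross and Bagnell (2010). Part (b) is a form of the telescoping inequality of Chen and Jiang (2022).

**Lemma 2 (Disagreement and value).**

*(a) $\mathrm{TV}(d^\pi_s,d_s^*)\le\mathrm{err}_s(\pi)$. In particular, $v^*-v^\pi\le\mathrm{err}_H(\pi)$.*

*(b) Under Assumption 2, $\Delta\,\mathrm{err}_s(\pi)\le v^*-\mathbb E_\pi[V^*(x_s)]$.*

*Proof.* Couple the runs of $\pi$ and $\pi^*$ so that they coincide until the first disagreement. This gives (a), and it shows that a disagreement before step $s$ has the same probability under both policies. For (b), telescoping gives
$$v^*-\mathbb E_\pi[V^*(x_s)]=\mathbb E_\pi\sum_{h<s}\big(V^*(x_h)-Q^*(x_h,a_h)\big).\tag{3}$$
All terms are nonnegative. The first disagreement occurs at a state that the expert visits, so it contributes at least $\Delta$. ∎

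Identity (3) also holds for randomized and history-dependent policies.

### A.2 Proof of Theorem 1

Let $\alpha=3\sqrt{\iota/n}$ and note that $n\ge\iota$. By Lemma 1 and a union bound, with probability at least $1-\delta$, both averages in (1) are within $\alpha$ of their means for all blocks, $\pi$ and $V$. For the online averages, we condition on the earlier blocks.

Consider the candidate $\pi^*$ in block $[s,s')$. The two means are the expectations of $x\mapsto\mathbb E_{\pi^*}[V(x_{s'})\mid x_s=x]\in[0,1]$ under $d_s^*$ and $d_s^{\hat\pi}$. By Lemma 2(a), its objective is at most $\mathrm{err}_s(\hat\pi)+2\alpha$.

The minimizer does at least as well. Taking $V=V^*$ and writing $D_s=v^*-\mathbb E_{\hat\pi}[V^*(x_s)]$, we get
$$D_{s'}\le\mathrm{err}_s(\hat\pi)+4\alpha.$$
The first block gives $D_{s'}\le4\alpha$. For each later block, Lemma 2(b) gives $D_{s'}\le D_s/\Delta+4\alpha$. Hence $v^*-v^{\hat\pi}=D_H\le4J\alpha\Delta^{-(J-1)}\le\varepsilon$. ∎

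### A.3 Proof of Theorems 3 and 5

We work under the hypotheses of Theorem 5 on $\Pi$ and $\mathcal F$, but allow any $L\ge1$. We also write $\pi^*$ for the member of $\Pi$ that agrees with the expert on visited states, since it generates the same trajectories.

Fix a block $[s,s')$. Along a fresh expert trajectory, let $T_t$ be the first $h\in[s,s')$ with $\mu_t(x_h)\ne\pi^*(x_h)$, or $s'$ if there is none. The next lemma follows the pattern of minimum-distance estimation (Devroye and Lugosi, 2001).

**Lemma 3 (One round).** *With probability at least $1-\delta$, in every block and every round $t$,*
$$\Pr\nolimits_{\pi^*}[T_t<s',\ T_t\le T_{t-1}]\le4\varepsilon_{\rm gap}+\frac{16\,\mathrm{err}_s(\hat\pi)}\Delta+\frac{576\iota}{\Delta^2n}.$$

*Proof.* **Concentration.** The loss is built from three averages of nonnegative variables: the online term, and the expert averages of $\sum_hw_hV(x_{h+1})$ and $\sum_hw_h$. Each has $b/m=1/n$ in Lemma 1.

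Apply that lemma to the expert averages for all blocks and all $(\pi,\pi',\mu,V)$. Apply it to the online average for all $(\pi,\pi',V)$ in each of the $H$ rounds, conditionally on the past. There are at most $3H|\Pi|^3|\mathcal F|$ applications, so all succeed with probability at least $1-\delta$. With $r=\Delta/12$ and $\alpha=24\iota/(\Delta n)$, each average with mean $y$ then has error at most $ry+\alpha$.

**Population loss.** Fix $(\pi,V,\pi')$ with $\pi^*\in\{\pi,\pi'\}$. Write $q=\mathrm{err}_s(\hat\pi)$ and $p=\mathbb E_{\pi^*}\sum_hw_h$, and define
$$g(x)=\mathbb E_{\pi'}\Big[\sum_hw_hV(x_{h+1})\,\Big|\,x_s=x\Big]\in[0,1].$$
When $w_h=1$, the policies $\mu$, $\pi'$ and $\pi^*$ agree on $x_s,\dots,x_{h-1}$. Consequently the online term has mean $\mathbb E_{d_s^{\hat\pi}}[g]$, and
$$\mathbb E_{d_s^*}[g]=\mathbb E_{\pi^*}\sum_hw_h\,(PV)(x_h,\pi'(x_h))\le p.$$
These two expectations of $g$ differ by at most $q$, by Lemma 2(a). The online term is therefore within $r(p+q)+\alpha+q$ of $\mathbb E_{d_s^*}[g]$. Each expert average is within $rp+\alpha$ of its mean. Define
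$$\mathcal L=\mathbb E_{\pi^*}\sum_hw_h\Big[(PV)(x_h,\pi'(x_h))-(PV)(x_h,\pi^*(x_h))+\frac\Delta2\Big].$$
Adding the three errors gives
$$|\hat{\mathcal L}-\mathcal L|\le\frac\Delta4p+\xi,\qquad\text{where }\xi=2q+3\alpha.\tag{4}$$

**The expert has small loss.** Take $(\pi,V)=(\pi^*,V^\circ)$ and any $\pi'$. When $w_h=1$, the bracket in $\mathcal L$ is at most $-\mathrm{gap}(x_h)+\Delta/4+\Delta/2$. Since gaps are nonnegative and $\sum_hw_h\le1$,
$$\mathcal L\le-\frac\Delta4p+\Delta\varepsilon_{\rm gap}.$$
By (4), $\hat{\mathcal L}\le\Delta\varepsilon_{\rm gap}+\xi$. The minimizer $(\mu_t,V_t)$ satisfies the same bound against every challenger.

**The expert as challenger.** Take $(\pi,V,\pi')=(\mu_t,V_t,\pi^*)$. Then $\mathcal L=\Delta p/2$, whatever $V_t$ is. By (4),
$$\frac\Delta4p-\xi\le\hat{\mathcal L}\le\Delta\varepsilon_{\rm gap}+\xi,$$
so $p\le4\varepsilon_{\rm gap}+8\xi/\Delta$. For this triple, $w_h=1$ exactly when $T_t=h\le T_{t-1}$. Thus $p$ is the probability in the statement. ∎

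Suppose that none of the $\ell$ events in Lemma 3 occurs along an expert trajectory. Then $T_t\ge\min\{T_{t-1}+1,s'\}$ for every $t$. Since $T_0\ge s$, we get $T_\ell=s'$. Therefore
$$\mathrm{err}_{s'}(\hat\pi)\le\frac{17L}\Delta\mathrm{err}_s(\hat\pi)+4L\varepsilon_{\rm gap}+\frac{576L\iota}{\Delta^2n}.$$
For $L=H$, we have $s=0$ and $\mathrm{err}_0=0$, so Lemma 2(a) gives Theorem 5.

Under Assumption 2, $\varepsilon_{\rm gap}=0$. Summing the geometric series over the $J=\lceil H/L\rceil$ blocks gives
$$\mathrm{err}_H(\hat\pi)\le\frac{576L\iota}{\Delta^2n}\cdot\frac{17}{16}\Big(\frac{17L}\Delta\Big)^{J-1}=\frac{36\iota}{\Delta n}\Big(\frac{17L}\Delta\Big)^J.$$
Lemma 2(a) now gives Theorem 3. ∎

## Appendix B. Proof of the Lower Bound

### B.1 Construction

**Parameters.** For $j=1,\dots,J$, let $s_j=(j-1)(k+L)$ and $I_j=\{s_j,\dots,s_j+k-1\}$. The *lock steps* are $I=\bigcup_jI_j\subseteq\{0,\dots,H-2\}$. The secret $\sigma$ consists of an action $\sigma_h$ for each $h\in I$ and a bit $\sigma_{H-1}$. Set
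$$\eta=4\Delta,\qquad\theta=kA\eta\le\tfrac12,\qquad\kappa=(1-A\eta)^k\ge\tfrac12.$$
For $0\le i<k$, set
$$m_i=(1-A\eta)^i,\qquad g_i=m_i-(1-\theta)(1-\eta)^i,\qquad b_i=\eta m_i/g_i.$$
Bernoulli's inequality gives $g_i\ge\theta-iA\eta\ge A\eta$. Hence $b_i\le1/A$ and $\eta+(A-1)b_i\le1$.

Define positive numbers $p_1,\dots,p_J$ by
$$\theta p_{j+1}=\kappa p_j,\qquad p_1+(1-\theta)\sum_{j\ge2}p_j=1.$$

**Latent dynamics.** A latent state is a pair $(o,y)$. The visible part $o$ is $\mathsf{wait}$, $\mathsf{act}$, $\mathsf{dead}$ or $\mathsf{exit}(h,c)$, where $c$ is an action. The hidden label $y\in\{0,1,2\}$ has an effect only at $\mathsf{act}$, and the other visible parts are entered with label 0. Label 2 is the mark.

The initial state is $(\mathsf{act},2)$ with probability $\theta p_1$, is $(\mathsf{act},1)$ with probability $(1-\theta)p_1$, and is $\mathsf{wait}$ otherwise. The transitions are as follows.

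1. *Lock step $h=s_j+i$, at $(\mathsf{act},y)$, with action $a$.* Move to $\mathsf{exit}(h,a)$ with probability $\eta$. If $y=2$ and $a=\sigma_h$, also move to each $\mathsf{exit}(h,c)$, $c\ne a$, with probability $b_i$. With the remaining probability, stay at $\mathsf{act}$. The new label is 0 if $y=0$ or $a\ne\sigma_h$. Otherwise it is $y$ for $i<k-1$, and 2 for $i=k-1$.
2. *Step $H-1$, at $(\mathsf{act},y)$.* Actions $a\ge2$ lead to $\mathsf{dead}$. An action $a\in\{0,1\}$ leads to $\mathsf{exit}(H-1,a)$ with probability $1/2$. With the other half, it leads to $\mathsf{exit}(H-1,1-a)$ if $y=2$ and $a=\sigma_{H-1}$, and to $(\mathsf{act},0)$ otherwise.
3. *All other cases.* Nonzero actions lead to $\mathsf{dead}$. Action 0 leaves the latent state unchanged, with one exception, called *activation*. At the last step of $I_j$, $j<J$, action 0 moves $\mathsf{wait}$ to $(\mathsf{act},1)$ with probability $p_{j+1}/(p_{j+1}+\dots+p_J)$.

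**Rewards.** For $h\le H-1$, let $v_h=\frac12+\Delta|\{t\in I:t\ge h\}|$, which is at most $9/16$. The terminal rewards are:

| Visible part | Reward |
|---|---|
| $\mathsf{dead}$ | $0$ |
| $\mathsf{wait}$, $\mathsf{act}$ | $1/4$ |
| $\mathsf{exit}(h,c)$, $h\in I$ | $v_{h+1}+\frac14\mathbf 1\{c=\sigma_h\}$ |
| $\mathsf{exit}(H-1,c)$ | $\frac14+\frac12\mathbf 1\{c=\sigma_{H-1}\}$ |

**Observed states.** We hide labels by a random partition, a device used by Foster et al. (2022) and Jia et al. (2024). For a large $M$ and each layer $h$, let $\phi_h:\{1,\dots,3M\}\to\{0,1,2\}$ take each value exactly $M$ times. A state of the actual MDP is $(o,z)$, and it behaves as the latent state $(o,\phi_h(z))$. On entering a latent state $(o,y)$, the *code* $z$ is drawn uniformly from $\phi_h^{-1}(y)$. Each choice of $(\sigma,\phi)$ defines a fully observed MDP.

### B.2 Helper Lemmas

**Lemma 4 (Realizability and gap).** *The optimal values and an optimal policy depend only on the layer, $o$ and $\sigma$. Assumption 2 holds.*

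*Proof.* We use backward induction. The state $\mathsf{dead}$ has value 0, and each exit has value equal to its reward.

At $\mathsf{act}$ in step $H-1$, action $\sigma_{H-1}$ has value $\frac12\cdot\frac34+\frac12\cdot\frac14=v_{H-1}$ for every label. The other actions have value at most $1/4$.

At $\mathsf{act}$ in a lock step $h$, every successor has value $v_{h+1}$, except $\mathsf{exit}(h,\sigma_h)$, which has value $v_{h+1}+1/4$. For every label, action $a$ therefore has value $v_{h+1}+\Delta\mathbf 1\{a=\sigma_h\}$.

At every other non-dead state, action 0 has a value of at least $1/4$ that does not depend on the label, and the other actions have value 0. The expert never visits $\mathsf{dead}$, where we let it play 0. ∎

Let $\Pi$ and $\mathcal F$ list these optimal policies and value functions over all $\sigma$. They have size at most $A^H$ and do not depend on $\phi$.

**Lemma 5 (Clips reveal nothing).** *The law of the visible part of an expert clip does not depend on $\sigma$.*

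*Proof.* We first claim that at step $s_j+i$ the expert is at $\mathsf{act}$ with probability $p_jm_i$, and at $(\mathsf{act},2)$ with probability $p_jg_i$. This holds at step 0, since $m_0=1$ and $g_0=\theta$.

Suppose it holds at $h=s_j+i$. Then $\mathsf{exit}(h,\sigma_h)$ receives mass $\eta p_jm_i$, and each other exit receives $b_ip_jg_i=\eta p_jm_i$. So a fraction $1-A\eta$ of the active mass survives, as does a fraction $1-\eta$ of the mass with label 1. This proves the claim within $I_j$.

After $I_j$, the surviving mass $\kappa p_j$ has label 2. If $j<J$, this mass equals $\theta p_{j+1}$, and activation adds mass $(1-\theta)p_{j+1}$ with label 1. Nothing then changes until step $s_{j+1}$, which completes the induction.

Now take a clip that starts at $s$, and a step $h$ with $s\le h<\min\{s+L,H\}$. We show that the law of $o_{h+1}$ given $o_s,\dots,o_h$ does not depend on $\sigma$.

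- Under rule 3 the expert plays 0, and the visible transition ignores the label and $\sigma$.
- Under rule 2 the expert has label 2, so it moves to each of the two final exits with probability $1/2$.
- Under rule 1, with $h=s_j+i$, any earlier activation step is at most $s_j-L-1<s$. Thus $o_h=\mathsf{act}$ forces $o_s=\dots=o_h=\mathsf{act}$, and the earlier part of the clip gives no further information. The label is 2 with conditional probability $g_i/m_i$, so each of the $A$ exits has conditional probability $\eta$.

The case $s=h$ shows inductively that the law of each $o_s$ is also independent of $\sigma$. The chain rule finishes the proof. ∎

The proof shows that $p_J$ is a probability. Hence the initial marked mass satisfies
$$\theta p_1=\theta(\theta/\kappa)^{J-1}p_J\le(2\theta)^J\le(8HA\Delta)^J.\tag{5}$$

### B.3 Proof of Theorem 2

Draw $\sigma$ and $\phi_0,\dots,\phi_H$ independently and uniformly. The experiment consists of the clips, the $N$ episodes, and one test episode of $\hat\pi$. It reveals at most $T=(H+1)n+N+1$ codes per layer. Choose $M\ge32(H+1)T^2$.

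**Removing the codes.** Modify the experiment so that each revealed code is drawn uniformly from the *unused* codes with the required label. An original draw repeats a code with probability at most $T/M$. The two experiments are therefore within total variation $(H+1)T^2/M\le1/32$.

In the modified experiment, condition on $\sigma$ and on all latent states, actions and codes so far. Each $\phi_h$ is uniform among the balanced labelings consistent with the used codes, since these labelings have equal likelihood. By symmetry, the next code is uniform among the unused codes, whatever its label. The codes can thus be treated as private randomness of the learner.

**Removing the mark.** Define a reference experiment in which the $N+1$ episodes ignore the special behavior of label 2 in rules 1 and 2. Their visible dynamics do not depend on $\sigma$. By Lemma 5, everything the learner sees and does in this experiment is independent of $\sigma$.

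Couple the reference and modified experiments until one of these episodes first has label 2. That requires the episode either to start with label 2 or to play $\sigma$ throughout some $I_j$. In the reference experiment, the latter has probability $A^{-k}$ for each episode and each $j$. By (5), the coupling fails with probability at most
$$(N+1)\big((8HA\Delta)^J+JA^{-k}\big)\le\tfrac18.$$

**The test episode.** Let $E$ be the event that, at step $H-1$, the test episode is either at $\mathsf{dead}$, or at $\mathsf{act}$ with $a_{H-1}\ne\sigma_{H-1}$.

In the reference experiment, the episode exits at a lock step with probability at most $H\eta\le1/4$. Otherwise it is at $\mathsf{dead}$ or $\mathsf{act}$ at step $H-1$, because no trajectory is still waiting. Since $\sigma_{H-1}$ is an independent uniform bit, $E$ has probability at least $3/8$. In the original experiment, its probability is therefore at least $3/8-1/8-1/32=7/32$.

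On $E$, the proof of Lemma 4 shows that some action of the test episode has $V^*-Q^*\ge1/4$. By (3), the expected suboptimality, averaged over $(\sigma,\phi)$, is at least $7/128>1/20$. Some instance attains at least this average. ∎

## Appendix C. Proof of the Characterization

Write $a=\log A$ and $\lambda=\log(1/\Delta)$. The hypothesis gives $\lambda\ge\max\{a,2\}$ and $8HA\Delta\le\sqrt\Delta$.

**Lower bound.** The case $L=0$ follows from $L=1$, which has the same $\Lambda$. The case $\Delta=0$ follows from a sufficiently small positive gap, for which $\Lambda=Ha$.

In the remaining cases, let $J=\lceil\Lambda/(8\lambda)\rceil$ and $k=\lceil\Lambda/(8a)\rceil$. The three terms in the definition of $\Lambda$ give
$$Jk\le\frac{\Lambda^2}{64a\lambda}+\frac\Lambda{8\lambda}+\frac\Lambda{8a}+1\le\frac H{64}+\frac H4+1,\qquad(J-1)L\le\frac H8.$$
The sum is at most $25H/64+1\le H-1$, so Theorem 2 applies. Moreover,
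$$(8HA\Delta)^{-J}\ge e^{J\lambda/2}\ge e^{\Lambda/16},\qquad\frac{A^k}J\ge\frac{e^{\Lambda/8}}{1+\Lambda/16}\ge e^{\Lambda/16}.$$
Hence $N^*+1>e^{\Lambda/16}/16$.

**Upper bound.** Take $\varepsilon=\delta=1/40$, so that $\iota=O(HA)$. We have $HA\le e^\Lambda$, because $\Lambda\ge\min\{Ha,\lambda\}$.

- If $\Lambda=Ha$, Theorem 1 with $J=1$ gives $N^*=O(\iota A^H)=O(e^{2\Lambda})$.
- If $\Lambda=\sqrt{Ha\lambda}$, use Theorem 1 with $J=\lceil\sqrt{Ha/\lambda}\,\rceil\le H$. Then $A^{\lceil H/J\rceil}\le Ae^\Lambda$ and $\Delta^{-2(J-1)}\le e^{2\Lambda}$. Thus $N^*=O(H^3A\iota e^{3\Lambda})=O(e^{7\Lambda})$.
- If $\Lambda=H\lambda/L$, use Theorem 3 with $17L\le1/\Delta$ and $\lceil H/L\rceil\le2H/L$. Thus $N^*=O(H^2A\iota e^{\lambda+4\Lambda})=O(e^{8\Lambda})$.

This proves Theorem 4. ∎

## Appendix D. Proof for Entropy-Regularized Experts

**Concentration.** For $h<\tau$ we have $\pi'\le\mu+\gamma$ at $x_h$, so $\pi'/\tilde\mu\le1+1/H$. At $h=\tau$ the ratio is at most $(1+1/H)/\gamma$. The importance weight is therefore at most $eHA$.

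The event $\{\tau=h\}$ is determined by $x_0,\dots,x_h$, so $\hat B$ is unbiased. Its summands are at most $eHA(H+1)\le6H^2A$ in absolute value, and those of $\hat S$ are at most 2.

Apply Hoeffding's inequality to $\hat S$ for all $(f,f',\mu)$, and to $\hat B$ for all $(f,\pi')$ in each round, conditionally on the past. With probability at least $1-\delta$, all estimates have error at most $\alpha$. We condition on this event.

**One round.** Let $f^*=(\pi_\beta,V_\beta)$. By (2), the increment
$$V_\beta(x_h)-V_\beta(x_{h+1})+c_{\pi_\beta}(x_h,a_h)$$
has conditional mean zero given the history and $a_h$. Optional stopping gives $B(f^*,\pi')=0$ for all $\pi'$, so $f^*\in\mathcal K$.

Now let $f=(\pi,V)$, and let $\tau$ be the stopping time of the pair $(\pi,\pi_\beta)$. Optional stopping also gives $\mathbb E_{\pi_\beta}[U_{V_\beta}]=-\mathbb E_{\pi_\beta}\sum_{h\le\tau}c_{\pi_\beta}(x_h,a_h)$. Consequently,
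$$S(f,f^*)=B(f,\pi_\beta)+\beta K(\pi),\qquad K(\pi)=\mathbb E_{\pi_\beta}\sum_{h\le\tau}\mathrm{KL}\big(\pi_\beta(\cdot\mid x_h)\,\|\,\pi(\cdot\mid x_h)\big).\tag{6}$$

The stopping time is symmetric in the two policies, so $S$ is antisymmetric. Every $f\in\mathcal K$ has $|B(f,\pi_\beta)|\le2\alpha$. Since $K\ge0$, (6) gives $\hat S(f^*,f)\le3\alpha$ for all $f\in\mathcal K$.

The minimizer $f_t=(\mu_t,V_t)$ therefore has $\hat S(f_t,f^*)\le3\alpha$, and so $S(f_t,f^*)\le4\alpha$. Applying (6) again,
$$K(\mu_t)\le6\alpha/\beta.\tag{7}$$

**Progress.** Along a fresh expert trajectory, let $\tau_t$ be the stopping time of $(\mu_t,\pi_\beta)$ in round $t$. Let $T_t$ be the first $h$ with $|\mu_t-\pi_\beta|(x_h)>\gamma/2$, or $H$ if there is none.

On the event $E_t=\{T_t\le\tau_t\}$, Pinsker's inequality shows that the sum in $K(\mu_t)$ is at least $\gamma^2/2$. By (7) and Markov's inequality,
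$$\Pr\nolimits_{\pi_\beta}\Big[\bigcup_{t=1}^HE_t\Big]\le\frac{12H\alpha}{\beta\gamma^2}\le\frac\varepsilon2.$$

Outside $E_t$, we claim that $\tau_t\ge\min\{T_{t-1},H-1\}$. Suppose not. Then at $x_{\tau_t}$, both $\mu_{t-1}$ and $\mu_t$ are within $\gamma/2$ of $\pi_\beta$. Both $\pi_\beta$ and $\mu_t$ are then within $\gamma$ of $\mu_{t-1}$, which contradicts stopping before step $H-1$.

Hence $T_t\ge\min\{T_{t-1}+1,H\}$ outside $E_t$. Outside all these events, $T_{H-1}\ge H-1$ and so $\tau_H=H-1$.

**Conclusion.** Consider the stopped trajectory $(x_0,a_0,\dots,a_{\tau_H},x_{\tau_H+1})$. By the chain rule, the KL divergence between its laws under $\pi_\beta$ and $\mu_H$ is $K(\mu_H)$. By (7) and Pinsker's inequality, their total variation distance is at most $\sqrt{3\alpha/\beta}\le\varepsilon/2$.

The quantity $R(x_H)\mathbf 1\{\tau_H=H-1\}$ is a $[0,1]$-valued function of the stopped trajectory. Therefore
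$$v^{\pi_\beta}\le\mathbb E_{\pi_\beta}\big[R(x_H)\mathbf 1\{\tau_H=H-1\}\big]+\frac\varepsilon2\le v^{\mu_H}+\varepsilon.$$
This proves Theorem 6. ∎
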